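# Sharp Conditions for Consistent Estimation of the Asymptotic Variance of Univariate and Multivariate Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on sums of a correlated random field require an estimate of its asymptotic variance. Prause and Steland proved that lag-truncation estimators with arbitrary bounded weights are consistent on $\mathbb Z^q$. They assume four moments, $\sum_r r^{q-1}\varphi^{1/2}(r)<\infty$ and $(\max_u m_u)^3=o(\min_u n_u)$, where $m$ is the truncation lag and $n$ the sample size. We show that two moments, $\sum_r r^{q/2-1}\rho(r)<\infty$ and $m_1\cdots m_q=o(n_1\cdots n_q)$ suffice, as long as the ratios $m_u/n_u$ stay away from one. Here $\rho$ is the maximal correlation between half-spaces. None of the three conditions can be weakened for this class of weights, and the exponent $q/2$ is critical even for uncorrelated fields. For product windows of bounded variation, including constant weights, a logarithmic mixing rate is enough.

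**MSC 2020 subject classifications:** 62M40, 62M15, 60G60, 62H12.

**Keywords and phrases:** Long-run variance, maximal correlation, quadratic form, random field, spatial statistics.

## 1. Introduction

The noise in a digital image, or in a series of images, is usually correlated across pixels and frames. Let us model it by a strictly stationary centered field $\{\xi_i:i\in\mathbb Z^q\}$ with values in $\mathbb R^p$, observed on $\Gamma_n=\prod_{u=1}^q\{1,\dots,n_u\}$. Write $[n]=n_1\cdots n_q$, and let $n\to\infty$ mean $\min_un_u\to\infty$. A comparison with a reference image can be based on $S_n=\sum_{i\in\Gamma_n}\xi_i$. A central limit theorem for $S_n$ yields critical values once we can estimate
$$\sigma^2=\lim_{n\to\infty}[n]^{-1}\,\mathbb E\,S_nS_n^\top .$$

Prause and Steland [13] estimate $\sigma^2$ by a weighted sum of the sample autocovariances up to a lag $m\in\mathbb N^q$. Their weights need only be bounded and converge pointwise to one. Their main result, Theorem 2.1, gives consistency when
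$$\mathbb E|\xi_0|^4<\infty,\qquad \sum_{r\ge1}r^{q-1}\varphi^{1/2}(r)<\infty,\qquad \frac{(\max_um_u)^3}{\min_un_u}\to0, \tag{1.1}$$
where $\varphi$ is the uniform mixing coefficient between half-spaces.

The aim of this paper is to find the exact form of all three conditions. For the same estimator and the same weights we prove $L_1$-consistency when
$$\mathbb E|\xi_0|^2<\infty,\qquad \sum_{r\ge1}r^{q/2-1}\rho(r)<\infty,\qquad \frac{[m]}{[n]}\to0, \tag{1.2}$$
and the ratios $m_u/n_u$ stay away from one. The moment condition is needed to define $\sigma^2$. Counterexamples show that the other two are best possible.

Earlier work that allows large lags follows two routes. The first controls fourth-order quantities. Andrews [1] assumes summable fourth cumulants, and Lavancier [10] and Bucchia and Heuser [4] do so for random fields. Yaskov [15] weakens the cumulant condition for time series and allows $m=o(n)$, still with four moments. Bucchia and Wendler [5] avoid cumulants, but use more than four moments and lags $o(\sqrt n)$.

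The second route dispenses with fourth moments by using the structure of the estimator. De Jong and Davidson [7] treat near-epoch dependent arrays and kernels with an integrable Fourier transform, which excludes constant weights. Liu and Wu [11] and Deb, Pourahmadi and Wu [6] study kernel estimators for functions of independent innovations. Peligrad and Shao [12] use block sums of $\rho$-mixing sequences.

The dependence conditions in these papers are mostly not comparable with ours. To our knowledge, consistency under (1.2) for all bounded weights is new even for $q=1$. The main step is an $L_{4/3}$ bound for bilinear forms with arbitrary bounded coefficients, Proposition 4.1.

Section 2 states the consistency results and Section 3 shows that the conditions are sharp. All proofs are in Section 4.

## 2. Nonparametric Estimation under Minimal Conditions

### 2.1. Estimation with general weights

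We write $|\cdot|$ for cardinality and for the Euclidean or Frobenius norm, $\|\cdot\|_\beta$ for the $L_\beta$ norm, and $|j|_\infty=\max_u|j_u|$. Let $\gamma(j)=\mathbb E\,\xi_0\xi_j^\top$ and $\Gamma_n(j)=\{i\in\Gamma_n:i+j\in\Gamma_n\}$. The estimator of [13] is
$$\hat\sigma_n^2=\sum_{-m\le j\le m}w_m(j)\hat\gamma_n(j),\qquad \hat\gamma_n(j)=\frac1{|\Gamma_n(j)|}\sum_{i\in\Gamma_n(j)}\xi_i\xi_{i+j}^\top .$$
Throughout, $m=m(n)\to\infty$, and $m_u\le\kappa n_u$ for all $u$ and a fixed $\kappa<1$. We use the following conditions on the weights.

**(W1)** $w_m(j)\to1$ as $m\to\infty$, for each $j$.

**(W2)** $\sup_{m,j}|w_m(j)|<\infty$.

**(W3)** $\omega_n^2:=[n]^{-1}\sum_{-m\le j\le m}w_m(j)^2\to0$.

The first two are those of [13]. Under (W2), condition (W3) holds whenever $[m]/[n]\to0$. It is therefore enough that a single ratio $m_u/n_u$ tends to zero.

For $A\subset\mathbb Z^q$ put $\mathcal F_A=\sigma(\xi_i:i\in A)$. Call $A$ and $B$ *$r$-separated* if, for some coordinate $u$ and integer $x$, one of them lies in $\{i_u\le x\}$ and the other in $\{i_u\ge x+r\}$. Define
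$$\rho(r)=\sup\{|\operatorname{Corr}(U,V)|:\ U\in L_2(\mathcal F_A),\ V\in L_2(\mathcal F_B),\ A,B\ r\text{-separated}\}.$$

**Assumption 1.** The field is strictly stationary, $\mathbb E\xi_0=0$, $\mathbb E|\xi_0|^2<\infty$, and
$$\sum_{r\ge1}r^{q/2-1}\rho(r)<\infty. \tag{2.1}$$

**Theorem 2.1.** *Under Assumption 1 the series $\sum_j\gamma(j)$ converges absolutely to $\sigma^2$. If (W1)–(W3) also hold, then*
$$\mathbb E\,|\hat\sigma_n^2-\sigma^2|\to0,\qquad n\to\infty .$$

With four moments and a faster rate, the variance has the same order as for Gaussian white noise with constant weights.

**Theorem 2.2.** *Suppose that Assumption 1 and (W2) hold, $\mathbb E|\xi_0|^4<\infty$ and $\rho(r)=O(r^{-q})$. Then*
$$\mathbb E\,|\hat\sigma_n^2-\mathbb E\hat\sigma_n^2|^2\le C\,[m]/[n].$$
*In particular, $\hat\sigma_n^2$ is $L_2$-consistent for every $p$ if (W1) holds and $[m]/[n]\to0$.*

The corresponding bound in [13], obtained for $p=1$, has order $\{(\max_um_u)^3/\min_un_u\}^q$.

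### 2.2. Extensions to slowly mixing fields and unknown means

The constant, Bartlett, Tukey–Hanning and truncated quadratic spectral windows have an additional property.

**(W4)** $w_m(j)=\prod_uw_{m,u}(j_u)$, and the factors $w_{m,u}$, set to zero outside $[-m_u,m_u]$, have uniformly bounded total variation.

For such windows the autocovariances need not be summable.

**Theorem 2.3.** *Let (W1)–(W4) hold, and let Assumption 1 hold with (2.1) replaced by*
$$\sum_{k\ge1}k^{2q-1}\rho^{1/2}(2^k)<\infty. \tag{2.2}$$
*Then $\sigma^2$ exists and $\mathbb E|\hat\sigma_n^2-\sigma^2|\to0$.*

**Corollary 2.1.** *Theorems 2.1 and 2.3 remain true if each $\xi_i$ in $\hat\gamma_n$ is replaced by $\xi_i-S_n/[n]$. Thus the mean need not be known.*

### 2.3. Discussion of the mixing conditions

Since $\rho(r)\le2\varphi^{1/2}(r)$, see [2], the mixing condition in (1.1) implies $\sum_rr^{q-1}\rho(r)<\infty$. Hence it implies both (2.1) and $\rho(r)=O(r^{-q})$. Theorems 2.1 and 2.2 therefore contain the theorems of the same numbers in [13].

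For $q\ge2$ the strong mixing coefficient between half-spaces satisfies $4\alpha(r)\le\rho(r)\le2\pi\alpha(r)$ [2, Theorem 29.12]. In that case our conditions may be stated with $\alpha$ in place of $\rho$.

Nothing is assumed about interlaced index sets. By [3, Theorem 1.5], for $q\ge2$ the coefficient $\rho(r)$ can decay at any prescribed rate while the interlaced coefficient $\rho^*(r)$ equals one for all $r$.

## 3. Sharpness of the Conditions

Condition (W3) is necessary already for independent observations. For kernel weights and $q=1$ this was noted in [15].

**Theorem 3.1.** *Let the $\xi_i$ be independent standard normal variables, and let the weights be symmetric and satisfy (W1) and (W2). Then $\hat\sigma_n^2\to1$ in probability if and only if (W3) holds. For constant weights this means $[m]/[n]\to0$.*

The next theorem shows that no weaker rate can replace (2.1). In part (a) the failure is due to bias. Part (b) shows that the exponent $q/2$ remains critical when there is no bias.

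**Theorem 3.2.** *Let $q\ge1$, $p=1$, and let $\theta:\mathbb N\to(0,1]$ be nonincreasing.*

*(a) Suppose that $\sum_rr^{q/2-1}\theta(r)=\infty$. There are a centered stationary Gaussian field with $\rho\le\theta$ and $\sigma^2\in[1/2,3/2]$, and weights satisfying (W1) and (W2), such that $\hat\sigma_n^2\to\infty$ in probability for every choice of $m(n)$.*

*(b) Suppose that $\limsup_rr^{q/2}\theta(r)=\infty$. There are a strictly stationary uncorrelated field with standard normal marginals and $\rho\le\theta$, weights satisfying (W1) and (W2), and sequences $m,n\to\infty$ with $[m]/[n]\to0$, along which $\hat\sigma_n^2$ is unbiased but not consistent.*

These examples concern the full class (W1)–(W2). We do not claim that the logarithmic rate (2.2) is optimal under (W4).

## 4. Proofs

Constants $C$ do not depend on $m$, $n$, the boxes and coefficient arrays below, or the dimension of any auxiliary Euclidean space. Put $\delta_k=2^{kq/2}\rho(2^k)$. By monotonicity, (2.1) is equivalent to $\sum_k\delta_k<\infty$.

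### 4.1. Proofs of Section 2

Let $U$ and $V$ be random vectors measurable with respect to $r$-separated sets. Applying the definition of $\rho$ to each coordinate and then the Cauchy–Schwarz inequality gives
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le\rho(r)\|U-\mathbb EU\|_2\|V-\mathbb EV\|_2 . \tag{4.1}$$

We shall often use the classical Whitney decomposition. A *dyadic box* $D$ has side lengths $2^{s_1},\dots,2^{s_q}$, and we put $s^*=\max_us_u$. For $0\le k\le s^*$, partition $D$ into *$k$-cells* with sides $2^{\min(k,s_u)}$. Their volume $N_k$ satisfies
$$2N_k\le N_{k+1}\le2^qN_k\quad(k<s^*),\qquad N_k\le2^{kq},\qquad \rho(2^k)\le\delta_kN_k^{-1/2}.$$
Two $k$-cells are *neighbours* if their grid indices differ by at most one in each coordinate. Otherwise they are $2^k$-separated. Let $\mathcal W_k$ consist of the ordered pairs of $k$-cells that are not neighbours but whose parent cells are. Each cell has at most $6^q$ partners in $\mathcal W_k$, all within index distance three. For every $k_0\le s^*$,
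$$D\times D=\bigsqcup_{I,J\text{ neighbouring }k_0\text{-cells}}I\times J\ \ \sqcup\ \bigsqcup_{k_0\le k<s^*}\ \bigsqcup_{(I,J)\in\mathcal W_k}I\times J. \tag{4.2}$$

The first lemma is a vector-valued lattice version of known inequalities for $\rho$-mixing sequences; see [2] and Shao [14]. We include a proof.

**Lemma 4.1.** *Let $(Z_t)_{t\in D}$ be centered random vectors indexed by a dyadic box of volume $N$. Suppose that subfamilies with $r$-separated index sets have maximal correlation at most $\theta(r)$, where $\theta\le1$ is nonincreasing. Let $\beta\ge2$ be a power of two with $\sum_h\theta(2^h)^{2/\beta}<\infty$. Then, with $C=C(q,\theta,\beta)$,*

*(a) $\|\sum_tZ_t\|_2^2\le C\sum_t\|Z_t\|_2^2$,*

*(b) $\|\sum_tZ_t\|_\beta\le C\big(N^{1/2}\max_t\|Z_t\|_2+N^{1/\beta}\max_t\|Z_t\|_\beta\big)$.*

Part (a) extends to any finite index set by adding zeros. The lemma also applies to centered *block families*. These are indexed by the cells of a grid, and each member depends only on the cells within index distance three. Indeed, such a family has the majorant $\theta(r-6)$, where $\theta=1$ at nonpositive arguments, and this satisfies the same summability condition.

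*Proof.* Write $S_I=\sum_{t\in I}Z_t$ and $V_k=\sum_{k\text{-cells }I}\mathbb E|S_I|^2$. Applying (4.2) inside each $k$-cell gives
$$V_k\le3^qV_0+6^q\sum_{h<k}\theta(2^h)V_h .$$
The discrete Gronwall inequality proves (a), and hence (b) for $\beta=2$.

Assume (b) for the exponent $\beta$ and every admissible $\theta$. To prove it for $2\beta$, scale so that the bracket in (b) for the exponent $2\beta$ equals one. Hölder's inequality gives $\|Z_t\|_r\le N^{-1/r}$ for $2\le r\le2\beta$. Put
$$x_k=N_k/N,\qquad y_k=\max_{r\in\{2,\beta\}}\ \max_{k\text{-cells }I}x_k^{-1/r}\|S_I\|_{2r}^2 .$$
Let $r\in\{2,\beta\}$. By hypothesis, $\|S_I\|_r\le Cx_h^{1/r}$ for each $h$-cell $I$. For $(I,J)\in\mathcal W_h$, the covariance inequality applied to $|S_I|^r$ and $|S_J|^r$ yields
$$\|\langle S_I,S_J\rangle\|_r\le Cx_h^{1/r}\big(x_h^{1/\beta}+\theta(2^h)^{1/\beta}y_h\big).$$

Now expand $|S_K|^2$ for a $k$-cell $K$ by (4.2) with $k_0=0$, and center every term. The terms of level $h$, grouped by their first cell, form a block family with $x_k/x_h$ members. By the induction hypothesis, their sum has $L_r$ norm at most $Cx_k^{1/r}(x_h^{1/\beta}+\theta(2^h)^{1/\beta}y_h)$. Likewise the neighbouring sites contribute at most $Cx_k^{1/r}$, because $\|\langle Z_t,Z_{t'}\rangle\|_r\le N^{-1/r}$.

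Finally, $\mathbb E|S_K|^2\le Cx_k$ and $\sum_hx_h^{1/\beta}\le C$. Thus $y_k\le C+C\sum_{h<k}\theta(2^h)^{1/\beta}y_h$, and Gronwall's inequality bounds $y_{s^*}$. ∎

With $\theta=\rho$, the lemma holds for all $\beta$ under (2.1), and for $\beta\le4$ under (2.2).

Call a real field $X_i=f(\xi_i)$ *normalized* if $\mathbb EX_0=0$ and $\|X_0\|_2\le1$.

**Lemma 4.2.** *Let $X$ and $Y$ be normalized.*

*(a) Under (2.1), $\sum_j|\mathbb EX_0Y_j|\le C$.*

*(b) Assume (2.1) or (2.2). Let $U=\sum_{i\in I}X_iu_i$ and $V=\sum_{j\in J}Y_jv_j$, with deterministic vectors $u_i,v_j$ and finite $r$-separated sets $I,J$. Then*
$$\mathbb E\langle U,V\rangle^2\le C\sum_{i,j}\langle u_i,v_j\rangle^2+\rho(r)\|U\|_4^2\|V\|_4^2 .$$

*Proof.* (a) We argue as in Bernstein's theorem on absolutely convergent Fourier series [8]. Split the shell $2^k\le|j|_\infty<2^{k+1}$ into $2q$ sets, each $2^k$-separated from the origin. On each set apply (4.1) and Lemma 4.1(a) to $X_0$ and $\sum_j\operatorname{sign}(\mathbb EX_0Y_j)Y_j$. The shell contributes at most $C\delta_k$.

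(b) Apply (4.1) to $U\otimes U$ and $V\otimes V$. The inner product of their means is $\mathbb E\langle U,\tilde V\rangle^2$, where $\tilde V$ is a copy of $V$ independent of the field. Two applications of Lemma 4.1(a) bound this quantity. ∎

The *splitting at level $\tau$* of a normalized field is $X=X'+X''$, where $X'_i$ is $X_i1_{\{|X_i|\le\tau\}}$ minus its mean. Both parts are normalized, $|X_i'|\le2\tau$, and $\mathbb E|X_i''|\le2/\tau$.

Assume (2.1) from now until the proof of Theorem 2.3. Suppose that $|X_0|\le\sqrt M$ and that $I$ is a dyadic box of volume $N\le M$. Split $X$ at level $\sqrt N$, and put $\Sigma_I=\sum_{i\in I}|X_i''|$. For vectors with $|v_i|\le1$, Lemma 4.1(b) gives
$$\Big\|\sum_{i\in I}X_i'v_i\Big\|_\beta\le C_\beta\sqrt N,\qquad \|\Sigma_I\|_2\le C\sqrt N,\qquad \Big\|\sum_{i\in I}X_iv_i\Big\|_4+\|\Sigma_I\|_4\le C(NM)^{1/4}. \tag{4.3}$$

The next lemma deals with random coefficients. We write $Y_J=(Y_j)_{j\in J}$.

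**Lemma 4.3.** *Let $Y$ be normalized with $|Y_0|\le\sqrt M$, and let $J$ be a dyadic box of volume $N\in[\sqrt M,M]$. If $A$ and $J$ are $r$-separated and $c=(c_j)_{j\in J}$ is $\mathcal F_A$-measurable, then*
$$\mathbb E\langle c,Y_J\rangle^2\le C\,\mathbb E|c|^2+C\rho(r)N^2\max_j\|c_j\|_4^2 .$$

*Proof.* Split $Y$ at level $\sqrt N$. For $Y'$, apply (4.1) to $c\otimes c$ and $Y_J'\otimes Y_J'$. The means contribute at most $C\mathbb E|c|^2$ by Lemma 4.1(a). For the remainder use $\|c\|_4^2\le N\max_j\|c_j\|_4^2$ and, by (4.3), $\|Y_J'\|_4^2\le CN$.

For $Y''$, put $\Sigma=\sum_{j\in J}|Y_j''|$. Then $\langle c,Y_J''\rangle^2\le\sum_jc_j^2|Y_j''|\Sigma$. Lemma 4.2(a) gives
$$\mathbb E(|Y_j''|\Sigma)\le N(\mathbb E|Y_0''|)^2+C\le C,$$
while
$$\sum_j\big\||Y_j''|\Sigma\big\|_2\le\sqrt N\,\|\Sigma\|_4^2\le CN\sqrt M\le CN^2 .$$
Apply (4.1) to $c_j^2$ and $|Y_j''|\Sigma$, and sum over $j$. ∎

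We also need to dominate many vector sums by a single random variable, up to small errors.

**Lemma 4.4.** *Let $A$ be a dyadic box of volume $M$, and let $X$ be normalized with $|X_0|\le\sqrt M$. For each of at most $2\sqrt M$ indices $L$, let $(v_i^L)_{i\in A}$ be vectors satisfying*
$$|v_i^L|\le1,\qquad \sum_{i,i'}\langle v_i^L,v_{i'}^L\rangle^2\le M^{3/2}.$$
*Then there are nonnegative $\mathcal F_A$-measurable variables $Z_0$ and $g_L$ such that*
$$\frac1M\Big|\sum_{i\in A}X_iv_i^L\Big|^2\le Z_0+g_L,\qquad \|Z_0\|_2\le C,\qquad \|g_L\|_2\le CM^{-1/5}.$$

*Proof.* Use the first level whose cells have volume $N\ge M^{39/40}$. The number $R=M/N$ of cells lies between $2^{-q}M^{1/40}$ and $M^{1/40}$. Put $S_I^L=\sum_{i\in I}X_iv_i^L$ and
$$g_L=M^{-1}\sum_{I,J\text{ not neighbours}}|\langle S_I^L,S_J^L\rangle| .$$
By Lemma 4.2(b) and (4.3), each summand has second moment at most $CM^{3/2}+CN^{-1/2}NM\le CM^{3/2}$. Hence $\|g_L\|_2\le CR^2M^{-1/4}\le CM^{-1/5}$.

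Neighbouring cells contribute at most $3^q\sum_I|S_I^L|^2$ to the square. Split $X$ at level $\sqrt N$, and set
$$U_L=\sum_I\Big|\sum_{i\in I}X_i'v_i^L\Big|^2,\qquad Z_0=\frac{2\cdot3^q}M\Big(\max_LU_L+\sum_I\Sigma_I^2\Big).$$
The asserted pointwise inequality then holds.

By (4.3) and Lemma 4.1 for block families, $\mathbb EU_L\le CM$ and
$$\|U_L-\mathbb EU_L\|_{64}\le C\sqrt R\,N\le CM^{1-1/80}.$$
Taking the maximum over $L$ costs a factor of at most $(2\sqrt M)^{1/64}$, so $\|\max_LU_L\|_2\le CM$. Similarly, $\|\sum_I\Sigma_I^2\|_2\le CRN+C\sqrt R\sqrt{NM}\le CM$. ∎

We can now prove the central estimate. Define
$$\varepsilon(M)^2=\sum_{h\ge(\log_2M)/(2q)}\delta_h+M^{-1/30}\log_2(2M).$$
The function $\varepsilon$ is bounded and tends to zero as $M\to\infty$.

**Proposition 4.1.** *Let $A$ and $B$ be $2^{s^*}$-separated dyadic boxes, both with sides $2^{s_1},\dots,2^{s_q}$ and volume $M$. Suppose that for each $u$ either $\max_{i\in A}i_u\le\min_{j\in B}j_u$ or $\max_{j\in B}j_u\le\min_{i\in A}i_u$. Let $X$ and $Y$ be normalized and bounded by $\sqrt M$. For every matrix $a$ with $|a_{ij}|\le1$,*
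$$\Big\|\sum_{i\in A,\,j\in B}a_{ij}X_iY_j\Big\|_{4/3}\le C\big(|a|+\varepsilon(M)M\big).$$

*Proof.* Put $b_j=\sum_{i\in A}a_{ij}X_i$, and $Q_J=\langle b_J,Y_J\rangle$ for cells $J$ of $B$. By Lemma 4.1,
$$\mathbb Eb_j^2\le C\sum_ia_{ij}^2,\qquad \|b_j\|_{16}\le C\sqrt M. \tag{4.4}$$
Let $k_0$ be the first level with $N_{k_0}\ge\sqrt M$. Then $N_{k_0}\le2^q\sqrt M$ and $k_0\ge(\log_2M)/(2q)$. We shall divide $Q_B$ by a random factor depending only on $A$, and bound the second moment of the quotient level by level.

*Step 1: the random factor.* Let $L$ be a cell of $B$ of level at least $k_0$, and let $N$ be its volume. There are at most $2\sqrt M$ such cells. Write $a_L=(a_{ij})_{i\in A,j\in L}$ and put
$$W_L=(a_L^\top a_L+M\,\mathrm{Id})^{1/2},\qquad v_i^L=(M/N)^{1/2}\,W_L^{-1}(a_{ij})_{j\in L}.$$
Then $|W_L|^2\le2MN$ and $|v_i^L|\le1$. The Gram matrix of the $v_i^L$ is $(M/N)a_LW_L^{-2}a_L^\top$. It has rank at most $N$ and operator norm at most $M/N$, so its squared Frobenius norm is at most $M^2/N\le M^{3/2}$. Lemma 4.4 gives
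$$|W_L^{-1}b_L|^2=\frac NM\Big|\sum_iX_iv_i^L\Big|^2\le N(Z_0+g_L).$$
Define
$$Z=1+Z_0+\max_{|L|\ge M^{3/5}}g_L,\qquad H_L=\{|W_L^{-1}b_L|^2>|L|\,Z\}.$$
The maximum involves at most $2M^{2/5}$ cells, so $\|Z\|_2\le C$. If $|L|\ge M^{3/5}$, then $H_L$ is empty. Otherwise $\mathbb P(H_L)\le\mathbb P(g_L>1)\le CM^{-2/5}$. Both $Z$ and $H_L$ are $\mathcal F_A$-measurable.

Set $\tilde Q_J=Z^{-1/2}Q_J$ and $V_k=\sum_{k\text{-cells }J}\mathbb E\tilde Q_J^2$.

*Step 2: the lowest level.* Since $Z\ge1$, Lemma 4.3 and (4.4) yield
$$V_{k_0}\le C|a|^2+C\rho(2^{s^*})N_{k_0}M^2\le C|a|^2+C\delta_{s^*}M^2. \tag{4.5}$$

*Step 3: cross terms.* Let $(J,L)\in\mathcal W_h$ with $h\ge k_0$, and write $N=N_h$. The two cells are $2^h$-separated in some coordinate. In that coordinate $A$ lies on one side of $B$. After interchanging $J$ and $L$ if necessary, $A\cup J$ and $L$ are therefore $2^h$-separated. We have
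$$1_{H_L^c}\tilde Q_J\tilde Q_L=\big\langle1_{H_L^c}\tilde Q_JZ^{-1/2}W_L^{-1}b_L,\ W_LY_L\big\rangle .$$
The first vector is $\mathcal F_{A\cup J}$-measurable and has length at most $\sqrt N|\tilde Q_J|$. The second is centered, and Lemma 4.1(a) gives $\|W_LY_L\|_2\le C|W_L|\le C\sqrt{MN}$. By (4.1),
$$|\mathbb E\,1_{H_L^c}\tilde Q_J\tilde Q_L|\le C\delta_h\sqrt{MN}\,\|\tilde Q_J\|_2. \tag{4.6}$$

For the contribution of $H_L$ we may assume $N<M^{3/5}$. Hölder's inequality gives
$$\|1_{H_L}b_j\|_4^2\le\mathbb P(H_L)^{1/3}\|b_j\|_{12}^2\le CM^{13/15}.$$
Apply Lemma 4.3 with the coefficients $1_{H_L}b_j$, once on $J$ and once on $L$. Since $\rho(2^{s^*})N\le CM^{1/10}$, we obtain
$$|\mathbb E\,1_{H_L}\tilde Q_J\tilde Q_L|\le\|1_{H_L}Q_J\|_2\|1_{H_L}Q_L\|_2\le CNM^{1-1/30}. \tag{4.7}$$

*Step 4: summation.* Expand each square in $V_k$ by (4.2). There are $M/N_h$ cells of level $h$, so (4.6), (4.7) and the Cauchy–Schwarz inequality give
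$$V_k\le3^qV_{k_0}+C\sum_{k_0\le h<k}\big(\delta_hM\sqrt{V_h}+M^{2-1/30}\big).$$
Let $V=\max_{k_0\le k\le s^*}V_k$, which is finite. By (4.5) and $s^*\le\log_2M$,
$$V\le C|a|^2+C\varepsilon(M)^2\big(M^2+M\sqrt V\big).$$
As $\varepsilon$ is bounded, this implies $\sqrt V\le C(|a|+\varepsilon(M)M)$. Finally,
$$\|Q_B\|_{4/3}\le\|\tilde Q_B\|_2\,\|Z^{1/2}\|_4\le C\sqrt V.\qquad∎$$

**Proof of Theorem 2.1.** Absolute summability follows from Lemma 4.2(a). It suffices to consider one entry of $\hat\sigma_n^2$. This entry equals
$$[n]^{-1}\sum_{i,j}a_{ij}X_iY_j,\qquad a_{ij}=w_m(j-i)\frac{[n]}{|\Gamma_n(j-i)|},$$
where $X$ and $Y$ are components of $\xi$, and $a_{ij}=0$ unless $i,j\in\Gamma_n$ and $-m\le j-i\le m$. The ratio is at most $(1-\kappa)^{-q}$. After rescaling by constants we may thus assume that $X$ and $Y$ are normalized, $|a_{ij}|\le1$ and $|a|\le C[n]\omega_n$.

Fix an integer $K\ge0$. Call a pair $(i,j)$ *far* if $|j-i|_\infty\ge2^{K+2}$, and let $F$ be the sum of $a_{ij}X_iY_j$ over far pairs. For fixed $j$ we have $\hat\gamma_n(j)\to\gamma(j)$ in $L_1$. This follows by truncating the integrable products and applying Lemma 4.1(a). By (W1), the contribution of the pairs that are not far converges in $L_1$ to
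$$\sigma_K^2=\sum_{|j|_\infty<2^{K+2}}\gamma(j).$$

*Step 1: decomposition into blocks.* For a pair $(i,j)$ and a coordinate $u$, put $d_k=\lfloor j_u/2^k\rfloor-\lfloor i_u/2^k\rfloor$. Let $s_u$ be the least $k\ge0$ with $|d_{k+1}|\le1$, and let $e_u=d_{s_u}$. Then $|e_u|\le3$ and $|j_u-i_u|<2^{s_u+2}$. If $s_u\ge1$, then also $|e_u|\ge2$ and $|j_u-i_u|>2^{s_u}$.

Call $(s,e)$ the *type* of the pair. Far pairs in $\Gamma_n$ have $s^*>K$ and $2^{s_u}\le n_u$ for all $u$.

Fix such a type, and put $M=\prod_u2^{s_u}$ and $R=[n]/M\ge1$. For $t\in\mathbb Z^q$ let $A_t=\{i:\lfloor i_u/2^{s_u}\rfloor=t_u\text{ for all }u\}$. Since $|d_k|\le1$ implies $|d_{k+1}|\le1$, the pairs of this type form a union of whole blocks $A_t\times A_{t+e}$. At most $2^qR$ of these blocks meet $\Gamma_n\times\Gamma_n$. Each has the geometry required in Proposition 4.1, because $e_u=0$ forces $s_u=0$.

Let $a_t$ be the matrix of far coefficients on such a block, and $Q_t$ the corresponding bilinear form.

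*Step 2: truncation.* Let $\lambda\ge1$. Split $X$ and $Y$ at level $\lambda\sqrt M$, and let $Q_t'$ be the form in $X'$ and $Y'$. By (4.1) and Lemma 4.1(a),
$$\mathbb E\,|X_i''|\Big|\sum_j(a_t)_{ij}Y_j\Big|\le C\sqrt M\Big(\frac1{\lambda\sqrt M}+\rho(2^{s^*})\Big).$$
The terms $X_i'Y_j''$ are treated symmetrically, and $|\mathbb EQ_t'|\le C\rho(2^{s^*})M^{3/2}$ for the same reason. With $\eta_s=\rho(2^{s^*})\sqrt M$ we get
$$\mathbb E|Q_t-Q_t'|+|\mathbb EQ_t'|\le CM(\lambda^{-1}+\eta_s). \tag{4.8}$$
Proposition 4.1, applied to $X'/(2\lambda)$ and $Y'/(2\lambda)$, gives
$$\|Q_t'\|_{4/3}\le C\lambda^2\big(|a_t|+\varepsilon(M)M\big). \tag{4.9}$$

*Step 3: averaging over blocks.* Put $\tau=(\sum_t\mathbb E|Q_t'|^{4/3})^{3/4}$ and truncate each $Q_t'$ at $\tau$. The second moments of the truncated parts sum to at most $\tau^2$. The first absolute moments of the remainders sum to at most $\tau$. Lemma 4.1(a) for block families therefore gives
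$$\mathbb E\Big|\sum_t(Q_t'-\mathbb EQ_t')\Big|\le C\tau .$$
By Hölder's inequality and the bound $|a_t|\le M$,
$$\Big(\sum_t|a_t|^{4/3}\Big)^{3/4}\le C[n]\min(R^{1/4}\omega_n,R^{-1/4})\le C[n]\omega_n^{1/4}R^{-1/8}.$$
Hence (4.9) yields $\tau\le C\lambda^2[n]R^{-1/8}(\omega_n^{1/4}+\varepsilon(M))$. Choose $\lambda=\Lambda R^{1/24}$ with a fixed $\Lambda\ge1$. Together with (4.8) this gives
$$\frac1{[n]}\mathbb E\Big|\sum_tQ_t\Big|\le CR^{-1/24}\Big\{\Lambda^{-1}+\Lambda^2\big(\omega_n^{1/4}+\varepsilon(M)\big)\Big\}+C\eta_s. \tag{4.10}$$

*Step 4: summation over types.* There are at most $7^q$ values of $e$. For every $c>0$ the sum $\sum_sR^{-c}$ is a product of geometric sums, bounded uniformly in $n$. Moreover $\sum_sR^{-1/24}\varepsilon(M)\to0$. Indeed, $\varepsilon(M)$ is uniformly small for $M\ge[n]^{1/2}$, and for the other terms $R^{-1/24}\le[n]^{-1/96}R^{-1/48}$.

Sum (4.10), let $n\to\infty$ using (W3), and then let $\Lambda\to\infty$. We obtain
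$$\limsup_{n\to\infty}\,[n]^{-1}\mathbb E|F|\le C\sum_{s^*>K}\eta_s. \tag{4.11}$$
Since $\sum_{s^*=k}\eta_s\le C\delta_k$, the right-hand side tends to zero as $K\to\infty$.

It remains to identify the limit. Apply Step 1 with $a_{ij}=1$ on $\Gamma_n\times\Gamma_n$. Then $|\mathbb EQ_t|\le C\rho(2^{s^*})M$ by (4.1) and Lemma 4.1(a), so
$$\limsup_{n\to\infty}\big|[n]^{-1}\mathbb ES_nS_n^\top-\sigma_K^2\big|\le C\sum_{s^*>K}\rho(2^{s^*}). \tag{4.12}$$
The right-hand side again tends to zero. By Cauchy's criterion, $\sigma^2$ exists and $\sigma_K^2\to\sigma^2$. With (4.11) this proves the theorem. ∎

**Proof of Theorem 2.2.** Decompose all pairs by type, as above. Only types with $2^{s_u}\le m_u$ for all $u$ contribute.

If $s^*\ge1$, apply Lemma 4.2(b), taking for $u_i$ the rows of $a_t$ and for $v_j$ the coordinate vectors. Lemma 4.1(b) gives $\|U\|_4^2\le CM^2$ and $\|V\|_4^2\le CM$. Thus
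$$\mathbb EQ_t^2\le CM^2+C\rho(2^{s^*})M^3\le CM^2 .$$
For $s^*=0$ this bound is immediate from the fourth moment condition.

By Lemma 4.1(a), $\sum_tQ_t$ has standard deviation at most $C\sqrt{[n]M}$. These bounds sum over types to at most $C\sqrt{[n][m]}$, which proves the inequality. The bias tends to zero by (W1), (W2) and dominated convergence. ∎

**Proof of Theorem 2.3.** We prove (4.8) and (4.9) with the new definitions
$$\eta_s=(1+s^*)^q\rho^{1/2}(2^{s^*}),\qquad \varepsilon(M)=\sup\{\eta_s:2^{qs^*}\ge M\}.$$
By (2.2), $\sum_s\eta_s<\infty$ and $\varepsilon(M)\to0$. The rest of the proof of Theorem 2.1, including (4.12), then applies unchanged.

By (W4) and $m_u\le\kappa n_u$, the far coefficients on $\Gamma_n\times\Gamma_n$ are a difference of two products $\prod_uf_u(j_u-i_u)$. Each $f_u$ has finite support and variation at most $C$, uniformly in $K$. Thus $f_u=\sum_hc_h1_{[h,\infty)}$ with $\sum_h|c_h|\le C$.

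Let $y$ range over a dyadic interval of length $2^k$. The part of this interval where $y\ge x+h$ is a disjoint union of at most $k+1$ dyadic subintervals, and each $y$ lies in $k+1$ dyadic subintervals. So $1_{\{y-x\ge h\}}$ is the inner product of two zero-one vectors of squared length at most $k+1$, one depending on $x$ and the other on $y$. Taking direct sums and tensor products, we obtain
$$(a_t)_{ij}=\langle u_i,v_j\rangle,\qquad |u_i|^2,|v_j|^2\le D:=C(1+s^*)^q,$$
with zero vectors at sites outside $\Gamma_n$.

Write $\rho=\rho(2^{s^*})$, $U=\sum_iX_i'u_i$ and $V=\sum_jY_j'v_j$. Lemma 4.1 gives $\|U\|_2^2\le CDM$ and $\|U\|_4^2\le CD\lambda M$, and likewise for $V$. Now (4.9) follows from Lemma 4.2(b), and $|\mathbb EQ_t'|\le C\rho DM$ follows from (4.1).

It remains to bound $Q_t-Q_t'$. The terms $X_i''Y_j''$ contribute at most
$$\mathbb E\Big(\sum_i|X_i''|\sum_j|Y_j''|\Big)\le4M\lambda^{-2}+C\rho M .$$
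For the terms $X_i''Y_j'$, put $b_i=\langle u_i,V\rangle$, so that $\mathbb Eb_i^2\le CM$. Applying (4.1) to $\sum_i|X_i''|\,u_i\otimes u_i$ and $V\otimes V$ gives
$$\sum_i\mathbb E|X_i''|b_i^2\le CM^{3/2}(\lambda^{-1}+\rho D^2\lambda).$$
Since $\sum_i\mathbb E|X_i''|\le2\sqrt M/\lambda$, the Cauchy–Schwarz inequality yields $\sum_i\mathbb E|X_i''b_i|\le CM(\lambda^{-1}+\eta_s)$. The terms $X_i'Y_j''$ are symmetric. This proves (4.8). ∎

**Proof of Corollary 2.1.** Let $\bar X$ and $\bar Y$ be the sample means. Centering changes $\sum a_{ij}X_iY_j$ by
$$-\bar Y\sum_iX_i\sum_ja_{ij}-\bar X\sum_jY_j\sum_ia_{ij}+\bar X\bar Y\sum_{i,j}a_{ij}.$$
There are at most $2^q[n]$ lags, so all row and column sums are bounded in absolute value by $C\sum_j|w_m(j)|\le C[n]\omega_n$. By Lemma 4.1(a) and the Cauchy–Schwarz inequality, each of the three terms has $L_1$ norm at most $C[n]\omega_n=o([n])$. ∎

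### 4.2. Proofs of Section 3

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 2.1. For necessity, note that $\mathbb E\hat\sigma_n^2=w_m(0)\to1$ and
$$\operatorname{Var}\hat\sigma_n^2=2\sum_{-m\le j\le m}\frac{w_m(j)^2}{|\Gamma_n(j)|}\ge2\omega_n^2 .$$
After diagonalization, $\hat\sigma_n^2$ is a linear combination of independent $\chi_1^2$ variables. Its fourth central moment is therefore at most $15(\operatorname{Var}\hat\sigma_n^2)^2$. By the Paley–Zygmund inequality, convergence in probability forces the variance to tend to zero. ∎

**Proof of Theorem 3.2.** We use two classical facts.

First, the maximal correlation between jointly Gaussian families equals the supremum of the correlations between their linear combinations [9]. Suppose that a centered Gaussian field has covariance operator $\mathrm{Id}+G$ on $\ell_2(\mathbb Z^q)$, with $\|G\|_{\rm op}\le1/2$. The maximal correlation between disjoint sets $A$ and $B$ is then at most $2\|G_{AB}\|_{\rm op}$, where $G_{AB}$ is the corresponding block of $G$. For such a field, the variance formula for Gaussian quadratic forms also gives
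$$\operatorname{Var}\hat\sigma_n^2\le C\omega_n^2. \tag{4.13}$$

Second, let $\ell$ be a power of two and $D_\ell=\{\ell,\dots,2\ell-1\}^q$. Products of Rudin–Shapiro polynomials [8] provide signs $\tau_\ell(j)$, $j\in D_\ell$, whose trigonometric polynomial is bounded by $(2\ell)^{q/2}$. Hence the operator
$$T_\ell(i,j)=(2\ell)^{-q/2}\tau_\ell(j-i)1_{\{j-i\in D_\ell\}}$$
has norm at most one.

(a) We adapt the standard example showing that Bernstein's theorem is sharp. Replacing $\theta(r)$ by $\min(\theta(r),r^{-q/2})$ preserves the divergence of $\sum_k2^{kq/2}\theta(2^k)$, so we may assume $\theta(r)\to0$. Put
$$c_k=\tfrac14\big(\theta(2^{k+1})-\theta(2^{k+2})\big),\qquad G=\sum_{k\ge0}c_k\big(T_{2^k}+T_{2^k}^\top\big).$$
Then $\|G\|_{\rm op}\le1/2$. The Gaussian field with covariance $\mathrm{Id}+G$ is stationary and has a continuous spectral density. By Fejér's theorem, $\sigma^2$ exists and lies in $[1/2,3/2]$.

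If $2^h\le r<2^{h+1}$, only the terms with $k\ge h$ connect $r$-separated sets. Therefore
$$\rho(r)\le4\sum_{k\ge h}c_k=\theta(2^{h+1})\le\theta(r).$$
On the other hand,
$$\infty=\sum_h2^{hq/2}\theta(2^{h+1})\le C\sum_k2^{kq/2}c_k\le C\sum_j|\gamma(j)| .$$
Since $|\sum_{j\in D_{2^k}}\gamma(j)|\le c_k$, the positive autocovariances alone have an infinite sum.

Let $w_m(j)=1$ if $\gamma(j)\ge0$ or $|j|_\infty\le K(m)$, and $w_m(j)=0$ otherwise. If $K(m)\to\infty$ slowly enough, then (W1) and (W2) hold and $\mathbb E\hat\sigma_n^2\to\infty$. The variance is bounded by (4.13), which proves (a).

(b) Choose increasing powers of two $\ell_k\ge2$, $k\ge1$, such that
$$c_k:=2^{-k-2}\theta(4\ell_k)\quad\text{satisfies}\quad c_k\ell_k^{q/2}\ge k^q .$$
Let $\zeta_{k,z}$, for $k\ge1$ and $z\in\mathbb Z^q$, be independent. Each takes the values $1$ and $-1$ with probability $\ell_k^{-q}/2$ apiece and is zero otherwise. Call $z$ *$k$-active* if $\zeta_{k,z}\ne0$ and $\zeta_{k,z'}=0$ whenever $0<|z'-z|_\infty<\ell_k$.

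For each $k$-active $z$ set
$$H_k(i,j)=\zeta_{k,z}T_{2\ell_k}(i,j),\qquad i\in z-D_{\ell_k},\quad j\in z+D_{\ell_k},$$
and let all other entries vanish. Distinct active sites use disjoint rows and disjoint columns, so $\|H_k\|_{\rm op}\le1$. Given $\zeta$, let $\xi$ be centered Gaussian with covariance $\mathrm{Id}+G$, where $G=\sum_kc_k(H_k+H_k^\top)$ has norm at most $1/2$. This field is strictly stationary and has standard normal marginals. It is uncorrelated because the signs are symmetric.

The entry $G(i,j)$ depends only on variables $\zeta_{k,z'}$ for which $z'$ lies between $i$ and $j$ in every coordinate. The conditional law of $\xi$ on a half-space thus depends only on the variables $\zeta_{k,z'}$ located in that half-space.

Let $U$ and $V$ be square integrable and measurable with respect to $r$-separated half-spaces. Then $\mathbb E(U|\zeta)$ and $\mathbb E(V|\zeta)$ are independent, so $\operatorname{Cov}(U,V)=\mathbb E\operatorname{Cov}(U,V|\zeta)$. The Gaussian bound, applied conditionally, gives
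$$\rho(r)\le4\sum_{k:\,4\ell_k>r}c_k\le\theta(r).$$

For $k\ge8$ write $\ell=\ell_k$, and take $n_u=k\ell$ and $m_u=4\ell$ for all $u$. Put $w_m(\pm j)=\tau_{2\ell}(j)$ for $j\in D_{2\ell}$, and let all other weights equal one. Then (W1) and (W2) hold, $[m]/[n]=(4/k)^q\to0$, and $\mathbb E\hat\sigma_n^2=1=\sigma^2$.

The cube $\{2\ell,\dots,3\ell-1\}^q$ contains at most one $k$-active site. It contains one with probability at least $(1-\ell^{-q})^{(2\ell)^q}\ge4^{-2^q}$. For such a site $z$, both sets $z\pm D_\ell$ lie in $\Gamma_n$. Given all absolute values $|\zeta_{h,z'}|$ and all other signs, $\mathbb E(\hat\sigma_n^2|\zeta)$ is an affine function of the symmetric sign $\zeta_{k,z}$. Its slope is at least
$$2c_k(4\ell)^{-q/2}\ell^{2q}(k\ell)^{-q}\ge2^{1-q}.$$
Consequently $|\mathbb E(\hat\sigma_n^2|\zeta)-1|\ge2^{1-q}$ with probability at least $4^{-2^q}/2$. By (4.13), applied conditionally, $\hat\sigma_n^2-\mathbb E(\hat\sigma_n^2|\zeta)\to0$ in $L_2$. Hence $\hat\sigma_n^2$ does not converge to one in probability. ∎
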